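# PAC-Bayes Bounds for Meta-Learning without a Hyper-Prior, and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning extracts a prior from $N$ tasks with $M$ samples each. PAC-Bayes bounds pay for this prior through the KL divergence between a hyper-posterior and a hyper-prior. We determine how far this term can be replaced by a smaller one, the ordinary KL divergence $d$ from the learned prior to a fixed reference prior. Suppose the task posteriors have average divergence $\kappa$ from the learned prior. We prove that the worst-case meta-generalization gap is of order
$$\sqrt{\kappa/M}+\sqrt{d/N}+\frac{\kappa}{\log(eN/d)},$$
and that the within-task gap obeys the same formula with $NM$ in place of $N$. The last term has no counterpart in existing bounds, and its leading constant is exactly one. The upper bounds come from two new inequalities that hold for all data-dependent priors at once. They show that the last term disappears, at the cost of at most a logarithmic factor, when the posteriors have bounded average chi-square divergence from the prior. On an explicit family of problems, they improve polynomially on the classic, kl and fast-rate bounds, whatever hyper-prior those bounds use.

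## 1 Introduction

A learner that has solved many related tasks should need few examples to solve the next one (Baxter, 2000). In the PAC-Bayes account of this idea, the experience is stored in a *prior* over hypotheses, which a base-learner adapts to each task. Since the prior is fitted to the observed tasks, it can overfit them. This is called *meta-overfitting*.

The standard remedy is to draw the prior from a *hyper-posterior* and to pay the KL divergence from that hyper-posterior to a data-free *hyper-prior*. We call this cost the *hyper-divergence*. Rezazadeh (2022) unified the bounds of this type and derived a new one with a single square root. That bound gives unusually large weight to the task-level divergences, and minimizing it reduced meta-overfitting in experiments. The explanation proposed there is that the objective is linear in the divergences and therefore leads to Gibbs posteriors. The same paper leaves data-dependent priors open.

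These two remarks suggest a stronger kind of bound. Let the meta-learner choose any prior after seeing all the data, and charge it only the ordinary divergence from that prior to a reference distribution on hypotheses. Can the task-level divergences control the remaining meta-overfitting? We show that they can, and we find the exact weight they must receive.

**Related Work.** Hyper-prior bounds were introduced by Pentina and Lampert (2014) and developed by Amit and Meir (2018), Rothfuss et al. (2021) and Rezazadeh (2022). The strongest versions we know are the fast-rate bounds of Guan and Lu (2022) and Zakerinia and Lampert (2025), and the bounds for learned algorithms of Zakerinia et al. (2024). Riou et al. (2023) prove fast excess-risk rates for Gibbs base-learners. All these results contain a hyper-divergence. For discrete priors, the one in Riou et al. (2023) grows with the number of atoms. Memorization of training tasks is studied by Yin et al. (2020).

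Data-dependent priors are usually justified by privacy or by sample splitting (Dziugaite and Roy, 2018; Rivasplata et al., 2020; Liu et al., 2021). We assume neither. Chi-square divergences appear in the bounds of Bégin et al. (2016) and Alquier and Guedj (2018), but there the prior is data-free.

Our proofs borrow several ideas. Applying a PAC-Bayes bound to a list of sampled hypotheses goes back to Germain et al. (2006), and Morningstar et al. (2022) use it for the logarithm of a mixture. Chatterjee and Diaconis (2018) show that a list used for importance sampling must be exponentially long in the KL divergence. We generate the list by the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021; see also Maddison et al., 2014). We then telescope over its length in the manner of chaining (Audibert and Bousquet, 2007). The form of our within-task bound is suggested by the transportation inequalities of Marton (1996) and Talagrand (1996), although its proof is different.

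**Contributions.**

- We prove a within-task bound and a meta-generalization bound that hold simultaneously for all learned priors and contain no hyper-divergence (Section 3).
- We determine both worst-case gaps up to universal constants. We also find the exact coefficient of the term that replaces the hyper-divergence (Section 4).
- We construct problems on which our bound exceeds the optimal loss by $O(N^{-3/10}\log N)$. For every hyper-prior, the existing classic, kl and fast-rate bounds exceed it by $\Omega(N^{-1/5})$ on one of these problems (Section 5).

## 2 Notation, Definitions and Methods

The hypothesis space $\mathcal W$ and the sample space $\mathcal Z$ are standard Borel, and the loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$ is measurable. Logarithms are natural. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version.

### 2.1 Single-task learning

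A task $T$ specifies a distribution on $\mathcal Z$, from which a data set $S$ of $M$ independent samples is drawn. The expected loss of $w$ is $L_T(w)$, and its average loss on $S$ is $\hat L_S(w)$.

A *base-learner* $A$ maps a prior $P$ and a data set $S$ to a posterior $A(P,S)\ll P$. The *Gibbs base-learner* with parameter $\beta>0$ returns the posterior whose density with respect to $P$ is proportional to $e^{-\beta\hat L_S}$.

### 2.2 Meta-learning with a learned prior

The meta-learner observes data sets $S_1,\dots,S_N$ from independent, identically distributed tasks $T_1,\dots,T_N$. We abbreviate $L_i=L_{T_i}$ and $\hat L_i=\hat L_{S_i}$. A *problem* consists of the spaces, the loss, the task distribution and a data-free reference prior $P_0$ on $\mathcal W$.

A *configuration* is a prior $P$ together with posteriors $Q_1,\dots,Q_N$, all of which may depend on all the data. With $r_i=dQ_i/dP$, define
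$$D=\mathrm{KL}(P\|P_0),\qquad K=\frac1N\sum_{i=1}^N\mathrm{KL}(Q_i\|P),\qquad \chi=\frac1N\sum_{i=1}^N\mathbb E_P\,r_i^2 .$$
We always take $D$ and $K$ to be finite. Note that $\chi-1$ is the average chi-square divergence.

The meta-training loss, the expected loss on the observed tasks and the meta-generalization loss are
$$\hat R=\frac1N\sum_i\mathbb E_{Q_i}\hat L_i,\qquad \tilde R=\frac1N\sum_i\mathbb E_{Q_i}L_i,\qquad R_A(P)=\mathbb E_{T,S}\,\mathbb E_{A(P,S)}L_T ,$$
where $(T,S)$ is a new task with its data set. For the Gibbs base-learner we write $R_\beta(P)$. The *within-task gap* is $\tilde R-\hat R$, and the *meta-generalization gap* is $R_A(P)-\hat R$.

In the usual setting, a hyperparameter $U$ indexes priors $P_U$ and posteriors $Q_{i,U}$. The hyper-divergence is $H=\mathrm{KL}(\mathcal Q\|\mathcal P)$, where $\mathcal Q$ is the hyper-posterior and $\mathcal P$ is the hyper-prior. Averaging over $U$ gives
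$$P_0=\mathbb E_{\mathcal P}P_U,\qquad P=\mathbb E_{\mathcal Q}P_U,\qquad Q_i=\mathbb E_{\mathcal Q}Q_{i,U}.$$
This preserves $\hat R$ and $\tilde R$, and by convexity it does not increase the task-level divergences. Data processing gives $D\le H$. The difference can be very large: if $P_0$ is uniform on a finite set $\mathcal W$, then every prior has $D\le\log|\mathcal W|$.

## 3 General Bounds for Learned Priors

We begin at the task level.

**Theorem 3.1 (Within-task gap).** *Fix $\beta,b>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all configurations and all $\tau\in[1,\infty]$,*
$$\tilde R-\hat R\le\frac K\beta+\frac{\beta}{8M}+\frac{D+\log\frac1\delta}{bN}+\frac1N\sum_{i=1}^N\mathbb E_P\Big[\frac{b}{8M}\min\{r_i,\tau\}^2+(r_i-\tau)_+\Big].\tag{1}$$

*Proof.* See Appendix A. ∎

The usual proof draws one hypothesis for each task. Ours draws a single hypothesis $w$ from $P$ and lets it select task $i$ a Poisson number of times, with mean proportional to $r_i(w)$. The prior is then paid for only once, and the Poisson counts account for the task-level divergences.

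For the environment level, define
$$\gamma_i(w)=\mathbb E_{W'\sim P}\big(r_i(w)-r_i(W')\big)_+\le r_i(w).$$

**Theorem 3.2 (Meta-generalization gap).** *Fix $\beta,\lambda>0$, $\delta\in(0,1)$ and an integer $m\ge0$. Put $s=2^m$ and $D'=D+\log\frac{m+1}{\delta}$. With probability at least $1-\delta$, for all configurations,*
$$R_\beta(P)\le\hat R+\frac K\beta+\frac\beta{8M}+\frac\lambda8+\frac{D'}{\lambda N}+\frac1N\sum_{i=1}^N\mathbb E_{Q_i}\min\Big\{1,\frac{2\gamma_i}{s}\Big\}+\frac{msD'}{2N}.\tag{2}$$

*Proof.* See Appendix B. ∎

The last four terms are the cost of learning the prior, and they do not involve $\beta$. Tuning the parameters gives the following forms.

**Corollary 3.3.** *Fix $\kappa>0$, $d\ge0$ and $\chi_0\ge1$. With probability at least $1-\delta$, every configuration with $K\le\kappa$, $D\le d$ and $\chi\le\chi_0$ satisfies*
$$\tilde R-\hat R\le\sqrt{\frac{\kappa}{2M}}+\sqrt{\frac{\chi_0\,(d+\log\frac1\delta)}{2NM}}.\tag{3}$$
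*If $\log(eN/\delta)\le d\le N$ and $\beta=\sqrt{8M\kappa}$, then with probability at least $1-\delta$ every such configuration satisfies*
$$R_\beta(P)-\hat R\le\sqrt{\frac{\kappa}{2M}}+C\sqrt{\frac{\chi_0\,d\,\log(eN/d)}{N}},\tag{4}$$
*where $C$ is a universal constant.*

*Proof.* See Appendix C. ∎

The ratio $N/\chi$ acts as the number of tasks that share a hypothesis. If all posteriors equal $P$, then $\chi=1$ and (3) divides $d$ by all $NM$ samples. If they have disjoint supports and $P$ is their average, then $\chi=N$ and $d$ is divided only by $M$.

## 4 Matching Lower Bounds

We now ask for the best bound that uses only the two KL divergences. Fix $N,M,d,\kappa,\delta$, and call a configuration *admissible* if $D\le d$ and $K\le\kappa$.

- $\Gamma_{\rm task}$ is the infimum of all $\varepsilon$ such that, in every problem, with probability at least $1-\delta$, all admissible configurations satisfy $\tilde R-\hat R\le\varepsilon$.
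- $\Gamma_{\rm meta}$ is the infimum of all $\varepsilon$ such that every problem has a base-learner $A$ for which, with probability at least $1-\delta$, all admissible configurations satisfy $R_A(P)-\hat R\le\varepsilon$.

These definitions do not refer to any proof technique. A lower bound on them therefore applies to every choice of convex comparison functions in the framework of Rezazadeh (2022). For $\rho\ge1$, let
$$\Phi(\rho)=\min\Big\{1,\ \sqrt{\frac\kappa M}+\frac1{\sqrt\rho}+\frac{\kappa}{\log(e\rho)}\Big\}.$$

**Theorem 4.1 (Optimal bounds without a hyper-prior).** *Let $0<\delta<1/2$, $\kappa\ge0$ and $d\ge3\log(eN/\delta)$. Let $(\Gamma,\rho)$ be either $(\Gamma_{\rm task},NM/d)$ or $(\Gamma_{\rm meta},N/d)$, and suppose $\rho\ge1$.*

1. *For a universal constant $C$,*
$$\tfrac1{24}\,\Phi(\rho)\le\Gamma\le C\,\Phi(\rho).$$
2. *If $\kappa\ge1$, $\rho\to\infty$ and $M/\log^2\rho\to\infty$, then*
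$$\Gamma=(1+o(1))\min\Big\{1,\frac{\kappa}{\log\rho}\Big\}.$$

*The upper bounds on $\Gamma_{\rm meta}$ are achieved by Gibbs base-learners.*

*Proof.* See Appendices C and D. ∎

The theorem gives a precise form to the suggestion that a linear penalty on the task-level divergences prevents meta-overfitting. A linear term is indeed what is needed. However, without the hyper-divergence its weight must be $(1+o(1))/\log(N/d)$, which is far larger than $\sqrt{1/N+1/M}$.

In particular, Theorem 5.2 of Rezazadeh (2022) becomes false if $H$ is replaced by $D$, whatever constant factor is allowed. The resulting bound would tend to zero when $M=N\to\infty$ and $D,K=O(\log N)$. Example 5 in Appendix D meets these conditions and has a gap tending to one.

The logarithmic term is not caused by our requirement $A(P,S)\ll P$. In the examples used for $\Gamma_{\rm task}$, all hypotheses have the same expected loss. Hence $\Phi(NM/d)/24$ is a lower bound on the meta-generalization gap of an arbitrary test-time procedure.

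The constants in the chi-square bound (3) are also exact.

**Theorem 4.2.** *Let $0<\delta<1/2$. Inequality (3) becomes false if either square root is multiplied by a constant smaller than one, even if the other is multiplied by an arbitrarily large constant. For the second square root, this holds for every fixed $N$ and every integer $\chi_0$ that divides $N$.*

*Proof.* See Appendix D. ∎

## 5 Comparison with Existing Bounds

Table 1 collects the rates, with confidence terms omitted.

| Bound | Within-task gap | Meta-generalization gap |
|---|---|---|
| Rezazadeh (2022), classic bound | $\sqrt{\frac{K+H}M}$ | $\sqrt{(\frac1N+\frac1M)(K+H)}$ |
| Guan and Lu (2022); Zakerinia et al. (2024) | $\sqrt{\frac KM+\frac H{NM}}$ | $\sqrt{\frac KM+\frac HN}$ |
| Corollary 3.3 | $\sqrt{\frac KM+\frac{\chi D}{NM}}$ | $\sqrt{\frac KM+\frac{\chi D\log(eN/D)}N}$ |
| Theorem 4.1 (optimal) | $\sqrt{\frac KM+\frac D{NM}}+\frac K{\log(eNM/D)}$ | $\sqrt{\frac KM+\frac DN}+\frac K{\log(eN/D)}$ |

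*Table 1: Rates with and without the hyper-divergence $H$.*

One might hope to recover Theorem 3.2 from the existing bounds by choosing a good hyper-prior. The next result rules this out, even for hyper-priors over arbitrary learning algorithms. Here $R(\mathcal Q)$ is the meta-generalization loss of an algorithm drawn from $\mathcal Q$, and $R^*=\mathbb E_T\min_wL_T(w)$.

**Theorem 5.1 (Separation from every hyper-prior).** *Fix $\delta\in(0,1)$. For an integer $n\ge2$, let $N=n^5$ and $M=n^2$. There is a finite family of problems, with common $\mathcal W,\mathcal Z,\ell,P_0$ and with $R^*=\frac12(1-\frac1n)$, that has the following properties.*

1. *In each problem, with probability at least $1-1/n$, every choice of posteriors has $R^*-n^{-2}\le\hat R\le R^*+3/n$. On the same event, the minimum over configurations of the right-hand side of (2) is at most*
$$R^*+O(N^{-3/10}\log N).$$
*The parameters $\beta,\lambda,m$ depend only on $n$.*
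2. *For every hyper-prior $\mathcal P$ over maps from data sets to distributions on $\mathcal W$, there is a problem in the family in which every hyper-posterior $\mathcal Q$ satisfies*
$$\max\big\{R(\mathcal Q)-R^*,\ \sqrt{H/N}\big\}\ge\tfrac18N^{-1/5}.$$

*Proof.* See Appendix E. ∎

When $\hat R$ is close to $1/2$, the classic, kl and fast-rate generalization bounds cited in Section 1 all add at least a constant times $\min\{1,\sqrt{H/N}\}$ to $\hat R$. Whenever they hold, they are also at least $R(\mathcal Q)$. By Theorem 5.1, each of them therefore exceeds $R^*$ by $\Omega(N^{-1/5})$, even after optimization over the hyper-posterior.

## 6 Conclusion

The hyper-divergence in PAC-Bayes meta-learning can be replaced by the ordinary divergence of the learned prior. In terms of KL divergences, the price is an additional term $\kappa/\log(eN/d)$, and no method of proof can reduce it. When the posteriors overlap in the chi-square sense, the price is much smaller, and the new bounds can be polynomially better than the existing ones.

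Two questions remain. We do not know whether the logarithm in (4) is necessary. For test-time procedures that may leave the support of the learned prior, we have only placed the optimal gap between the orders $\Phi(NM/d)$ and $\Phi(N/d)$.

## Appendix A: Proof of Theorem 3.1

The lemmas used below are in Appendix F. Throughout, $\varphi(x)=x\log x-x+1\ge0$, so that $\mathbb E_P\varphi(r_i)=\mathrm{KL}(Q_i\|P)$.

Put $Y_i=L_i-\hat L_i$ and $\mu=b/\beta$. For $w\in\mathcal W$ and $\nu\in\{0,1,2,\dots\}^N$, define
$$\Psi(w,\nu)=\sum_{i=1}^N\Big(\beta\nu_iY_i(w)-\frac{\beta^2\nu_i^2}{8M}\Big).$$
Given the tasks, all samples are independent. Hoeffding's lemma therefore gives $\mathbb E\,e^{\Psi(w,\nu)}\le1$ for each fixed $(w,\nu)$. Apply Lemma F.1 with the data-free prior $\pi_0=P_0\otimes\mathrm{Poi}(\mu)^{\otimes N}$, and work on the resulting event.

Take any configuration and any $\tau$, and put $\bar r_i=\min\{r_i,\tau\}$. We may assume $\mathbb E_P\bar r_i^2<\infty$ for all $i$, since otherwise (1) is trivial. Let $\pi$ draw $w\sim P$ and then draw $\nu_i\sim\mathrm{Poi}(\mu\bar r_i(w))$ independently for each $i$.

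We have $\mathrm{KL}(\mathrm{Poi}(\mu x)\|\mathrm{Poi}(\mu))=\mu\varphi(x)$. Also $\varphi(\bar r_i)\le\varphi(r_i)$, because $\varphi$ increases on $[1,\infty)$. The chain rule gives
$$\mathrm{KL}(\pi\|\pi_0)=D+\mu\sum_i\mathbb E_P\varphi(\bar r_i)\le D+\mu NK .$$
The first two moments of the Poisson distribution give
$$\mathbb E_\pi\Psi=\sum_i\mathbb E_P\Big[\beta\mu\,\bar r_iY_i-\frac{\beta^2(\mu\bar r_i+\mu^2\bar r_i^2)}{8M}\Big].$$
Insert both expressions into Lemma F.1, divide by $\beta\mu N=bN$, and use $\mathbb E_P\bar r_i\le1$. This yields
$$\frac1N\sum_i\mathbb E_P[\bar r_iY_i]\le\frac K\beta+\frac\beta{8M}+\frac{D+\log\frac1\delta}{bN}+\frac b{8MN}\sum_i\mathbb E_P\bar r_i^2 .$$
Since $Y_i\le1$, we have $r_iY_i\le\bar r_iY_i+(r_i-\tau)_+$, and (1) follows. ∎

## Appendix B: Proof of Theorem 3.2

Let $\theta_1<\theta_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Independently, draw $w_1,w_2,\dots$ i.i.d. from $P$. Denote the law of the list $\omega=((\theta_j,w_j))_{j\ge1}$ by $\Pi_P$. For a data set $S$, define
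$$V_j=\hat L_S(w_j)+\frac1\beta\log\frac{\theta_j}{\theta_1},\qquad F_k=\min_{j\le2^k}V_j,\qquad\Delta_k=F_{k-1}-F_k .$$
These are fixed functions of $(\omega,S)$ that do not involve $P$. They satisfy $1\ge F_0\ge F_1\ge\dots\ge0$, so $\Delta_k\in[0,1]$. For a function $h(\omega,S)$, write
$$\langle h\rangle=\mathbb E_{\Pi_P}\mathbb E_S\,h(\omega,S),\qquad\langle h\rangle_N=\frac1N\sum_i\mathbb E_{\Pi_P}h(\omega,S_i).$$

**Step 1: the new task.** Fix $P$, and let $Q_S$ be the Gibbs posterior. By (9), Jensen's inequality and Hoeffding's lemma,
$$\beta\,\mathbb E_{T,S}\mathbb E_{Q_S}[L_T-\hat L_S]\le\mathbb E_S\,\mathrm{KL}(Q_S\|P)+\frac{\beta^2}{8M}.$$
For $Q=Q_S$, the index $J$ of Lemma F.3 minimizes $\theta_je^{\beta\hat L_S(w_j)}$. It therefore minimizes $V_j$ over all $j\ge1$. That lemma gives
$$\mathbb E_{Q_S}\hat L_S+\frac{\mathrm{KL}(Q_S\|P)}\beta=\mathbb E_{\Pi_P}V_J\le\mathbb E_{\Pi_P}F_m.$$
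Consequently, for every $P$,
$$R_\beta(P)\le\langle F_m\rangle+\frac\beta{8M}.\tag{5}$$

**Step 2: concentration at each length.** The functions $F_k$ and $\Delta_k$ depend only on the first $2^k$ entries of the list. The laws of these entries under $\Pi_P$ and $\Pi_{P_0}$ have KL divergence $2^kD$.

Apply Lemma F.2(a) to $F_0$. For $k=1,\dots,m$, apply Lemma F.2(b) to $\Delta_k$ with $\epsilon_k=2^k/s\le1$. Give each application failure probability $\delta/(m+1)$. With probability at least $1-\delta$, for all $P$ and all $k$,
$$\langle F_0\rangle\le\langle F_0\rangle_N+\frac\lambda8+\frac{D'}{\lambda N},\qquad\langle\Delta_k\rangle\ge(1-\epsilon_k)\langle\Delta_k\rangle_N-\frac{sD'}{2N}.$$
Put $G=F_0-\sum_{k=1}^m(1-\epsilon_k)\Delta_k$. Since $F_m=F_0-\sum_{k=1}^m\Delta_k$, we obtain
$$\langle F_m\rangle\le\langle G\rangle_N+\frac\lambda8+\frac{D'}{\lambda N}+\frac{msD'}{2N}.\tag{6}$$

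**Step 3: a pointwise inequality.** We claim that for all $\omega$, $S$ and $j\ge1$,
$$G\le V_j+\min\{1,\,2(j-1)/s\}.\tag{7}$$
We have $G\le F_0=V_1\le1$ and $V_j\ge0$. This settles the cases $j=1$ and $2(j-1)\ge s$.

Otherwise, let $k=\lceil\log_2j\rceil$. Then $j\le2^k\le2(j-1)<s$, so $k\le m$. The weights $1-\epsilon_l$ are nonnegative and decrease with $l$. Hence
$$G\le F_0-(1-\epsilon_k)(F_0-F_k)\le F_k+\epsilon_k\le V_j+2(j-1)/s .$$

**Step 4: the observed tasks.** Use (7) with $S=S_i$ and $j=J_i$, where $J_i$ is the index that Lemma F.3 associates with $Q_i$. Take expectations over the list, and apply Jensen's inequality conditionally on $w_{J_i}$. This gives
$$\mathbb E_{\Pi_P}G(\omega,S_i)\le\mathbb E_{Q_i}\hat L_i+\frac{\mathrm{KL}(Q_i\|P)}\beta+\mathbb E_{Q_i}\min\{1,2\gamma_i/s\}.$$
Averaging over $i$ and combining with (5) and (6) proves (2). ∎

## Appendix C: Proofs of the Tuned Upper Bounds

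Take $\beta=\sqrt{8M\kappa}$, so that $K/\beta+\beta/(8M)\le\sqrt{\kappa/(2M)}$. For $\kappa=0$ in Theorem 4.1, take $\beta$ arbitrarily small. Write $\Lambda=\log(e\rho)$. All parameters below are chosen before seeing the data.

Whenever we use (2), we have $\rho=N/d$, and we take $\lambda=4/\sqrt\rho$ and $s\le2\rho$. Then $m+1\le s\le2N$, so $D'\le2d$. It follows that
$$\frac\lambda8+\frac{D'}{\lambda N}+\frac{msD'}{2N}\le\frac1{\sqrt\rho}+\frac{ms}\rho,\qquad m\le2\Lambda.\tag{8}$$

**Proof of Corollary 3.3.** For (3), set $\tau=\infty$ in (1) and optimize $b$.

For (4), we may assume $\chi_0\le\rho$, since the gap is at most one. Because $\gamma_i\le r_i$, the average over $i$ in (2) is at most $2\chi_0/s$. Let $s$ be the smallest power of two that is at least $\sqrt{\chi_0\rho/\Lambda}$, and use (8). ∎

**Upper bounds on $\Gamma_{\rm task}$.** Here $\rho=NM/d$. Use Lemma F.4(a) in (1), bound $D+\log(1/\delta)$ by $2d$, and optimize $b$. For every $\tau>1$,
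$$\Gamma_{\rm task}\le\sqrt{\frac\kappa{2M}}+\sqrt{\frac{e+\tau\kappa}\rho}+\frac\kappa{\log\tau}.$$

For part 1 of Theorem 4.1, take $\tau=e\rho^{1/4}$. Then $\log\tau\ge\Lambda/4$ and $\tau\log\tau\le\tau^2/e=e\sqrt\rho$. The claim follows from
$$\sqrt{\frac{\tau\kappa}\rho}\le\frac\kappa{2\log\tau}+\frac{\tau\log\tau}{2\rho}$$
and the trivial bound $\Gamma_{\rm task}\le1$.

For part 2, take $\tau=\rho/\Lambda^4$. The two square roots in the bound are $o(\kappa/\Lambda)$, and $\log\tau=(1-o(1))\log\rho$. ∎

**Upper bounds on $\Gamma_{\rm meta}$.** By (2), (8) and Lemma F.4(b), for every $\tau>e$,
$$\Gamma_{\rm meta}\le\sqrt{\frac\kappa{2M}}+\frac1{\sqrt\rho}+\frac\kappa{\log\tau-1}+\frac{2e}s\big(\tau\kappa+\sqrt{2\kappa}\big)+\frac{2\Lambda s}\rho .$$

For part 1, let $s$ be the power of two in $[\rho^{1/3},2\rho^{1/3})$, and let $\tau=e^2\rho^{1/6}$. Then
$$\log\tau-1\ge\frac\Lambda6,\qquad\frac\tau s\le e^2\rho^{-1/6}=O\Big(\frac1\Lambda\Big),\qquad\frac{\sqrt{2\kappa}}s\le\frac\kappa\Lambda+\frac\Lambda{2s^2}.$$
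Both $\Lambda/s^2$ and $\Lambda s/\rho$ are $O(\Lambda\rho^{-2/3})=O(\rho^{-1/2})$. Together with $\Gamma_{\rm meta}\le1$, this gives $\Gamma_{\rm meta}\le C\Phi(\rho)$.

For part 2, let $s$ be the power of two in $[\rho/\Lambda^4,2\rho/\Lambda^4)$, and let $\tau=\rho/\Lambda^6$. The third term is $(1+o(1))\kappa/\log\rho$, and all the others are $o(\kappa/\Lambda)$. ∎

## Appendix D: Proofs of the Lower Bounds

Each example produces an admissible configuration with probability at least $1/2>\delta$. In each one, $P_0$ is uniform on a finite set $\mathcal W$. We use the inequality $\mathrm{kl}(\frac12\pm t\,\|\,\frac12)\le4t^2$.

### D.1 Random labels

Let $B=(NM)^2$, and let $a\ge2$ be an integer. In every task, the sample $(x,y)$ is uniform on $[B]\times[a]$. Take $\mathcal W=[a]^B$ with the zero-one loss. Every hypothesis has expected loss $1-1/a$, so the two gaps coincide. With probability at least $1/2$, the $NM$ observed inputs are distinct, and we work on this event.

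For $a=2$, a *$t$-tilt* of a set of observed inputs is the following product distribution on $\mathcal W$. On that set, it predicts each observed label with probability $\frac12+t$. Elsewhere it is uniform.

**Example 1.** Let $P=P_0$, and let $Q_i$ be the $t$-tilt of the inputs of $S_i$, with $t=\frac12\min\{1,\sqrt{\kappa/M}\}$. Then $D=0$, $K\le4Mt^2\le\kappa$, and the gap is $t$.

**Example 2.** Let $P$ and all the $Q_i$ equal the $t$-tilt of all observed inputs, with $t=\frac12\sqrt{d/(NM)}$. Then $K=0$, $D\le d$, and the gap is $t$.

**Example 3.** Let $\rho=NM/d$, $a\ge3$ and $p=1/(\rho\log a)<1$. The prior $P$ flags each observed task independently with probability $p$. It copies the observed labels on the inputs of flagged tasks and is uniform on all other inputs. By independence and convexity,
$$D\le NpM\log a=d.$$

Let $P^{(i)}$ be the law of the hypothesis given that task $i$ is flagged. Then $P^{(i)}\le P/p$. Put
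$$Q_i=(1-v)P+vP^{(i)},\qquad v=\min\{1,\kappa/\log(1/p)\}.$$
Convexity gives $K\le v\log(1/p)\le\kappa$. The meta-training loss is $(1-v)(1-p)(1-1/a)$, so the gap is at least $v(1-1/a)$.

For $a=3$, this is at least $\frac23\min\{1,\kappa/\log(e\rho)\}$. For $a=\lceil\rho\rceil+2$ and $\rho\to\infty$, it is $(1-o(1))\min\{1,\kappa/\log\rho\}$.

The largest of the gaps in Examples 1–3 is at least $\Phi(NM/d)/6$. This proves both lower bounds on $\Gamma_{\rm task}$.

**Proof of Theorem 4.2.** Fix a small $t>0$, and write $k_t=\mathrm{kl}(\frac12+t\,\|\,\frac12)$. Note that $\sqrt{k_t/2}=t(1+O(t^2))$.

For the first square root, use the configuration of Example 1 with this $t$, with $\kappa=Mk_t$, $d=0$ and $\chi_0=(1+4t^2)^M$. The gap is $t$, and the first square root is $\sqrt{k_t/2}$. The second tends to zero as $N\to\infty$ with $M$ fixed.

For the second square root, divide the tasks into $\chi_0$ groups of equal size. Let $Q_i$ be the $t$-tilt of all inputs in the group containing $i$, and let $P$ be the average of the $Q_i$. Then $r_i\le\chi_0$, so $\chi\le\chi_0$ and $K\le\kappa:=1+\log\chi_0$. By convexity, $D\le d:=NMk_t/\chi_0$. The gap is $t$. As $M\to\infty$, the first square root tends to zero and the second tends to $\sqrt{k_t/2}$.

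In both cases, taking $t$ small enough proves the claim. ∎

### D.2 Memorizing tasks

Now let $\rho=N/d$. The assumptions $N\ge d\ge3\log(eN/\delta)$ and $\delta<1/2$ imply $N\ge d\ge8$ and $N+1\le e^{d/3}$. In the next two examples, every sample from a task $T$ equals $T$ itself.

**Example 4.** Let $B=\lfloor e^d\rfloor$ and $\mathcal W=[B]$. A task $T$ is uniform on $\{0,1\}^B$, and $\ell(w,T)=T_w$. Let $P$ and all the $Q_i$ be the point mass at a hypothesis with the smallest meta-training loss. Then $D\le d$ and $K=0$, and every base-learner has $R_A(P)=1/2$.

The total losses of the $B$ hypotheses over the observed tasks are independent $\mathrm{Bin}(N,\frac12)$ variables. Put $j=\lfloor N/2-\sqrt{Nd}/8\rfloor\ge0$ and $t=\frac12-j/N$. Since $\sqrt{Nd}\ge8$,
$$\frac1{8\sqrt\rho}\le t\le\frac1{4\sqrt\rho}.$$
By the standard bound on the probability of a type (Cover and Thomas, 2006, Chapter 11), each variable equals $j$ with probability at least
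$$\frac{e^{-N\mathrm{kl}(j/N\|1/2)}}{N+1}\ge e^{-d/4-d/3}.$$
Since $B\ge e^d/2$, the probability that none equals $j$ is at most $\exp(-e^{5d/12}/2)<1/2$. Outside this event, the gap is at least $1/(8\sqrt\rho)$.

**Example 5.** Let
$$g=\lceil16\rho\log(e\rho)\rceil,\qquad h=\lceil N/g\rceil,\qquad B=g^2h .$$
Note that $16\le g\le17\rho^2$. A task $T$ is uniform on $[B]$. The hypotheses are the $h$-element subsets of $[B]$, and $\ell(w,T)=\mathbf 1\{T\notin w\}$.

Since $N\le gh\le B$, there are $g$ disjoint hypotheses that cover all observed tasks. Let $P$ be uniform on them. Then $D=\log\big(\binom Bh/g\big)$, and we check that $D\le d$.

- If $h=1$, then $D=\log g\le\log(17N^2)\le d$.
- If $h\ge2$, then $h\le2N/g\le d/(8\log(e\rho))$. Hence $D\le h\log(eg^2)\le7h\log(e\rho)\le d$.

A new task is covered with probability $gh/B=1/g$. Every base-learner therefore has $R_A(P)\ge1-1/g$.

Let $w(i)$ be the hypothesis in the support of $P$ that contains $T_i$, and put
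$$Q_i=(1-v)P+v\,\delta_{w(i)},\qquad v=\min\{1,\kappa/\log g\}.$$
For $0<v<1$, these are Gibbs posteriors with a common parameter. Convexity gives $K\le v\log g\le\kappa$. Moreover, $\hat R=(1-v)(1-1/g)$, so the gap is at least $v(1-1/g)$.

Since $\log g\le3\log(e\rho)$, the gap is at least $\frac14\min\{1,\kappa/\log(e\rho)\}$. As $\rho\to\infty$, we have $\log g=(1+o(1))\log\rho$, so the gap is at least $(1-o(1))\min\{1,\kappa/\log\rho\}$.

The largest of the gaps in Examples 1, 4 and 5 is at least $\Phi(N/d)/24$. This completes the proof of Theorem 4.1. ∎

## Appendix E: Proof of Theorem 5.1

Let $B=4n^2$ and $\mathcal W=\{0,1\}^B$, and let $P_0$ be uniform. The problems are indexed by $\sigma=(\sigma_1,\dots,\sigma_n)\in\mathcal W^n$. There are two kinds of task.

- With probability $1-1/n$, the task is *blank*. All its samples equal one symbol $z\in\{0,1\}$, chosen by a fair coin, and $\ell(w,z)=z$ for every $w$.
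- For each $j\in[n]$, with probability $1/n^2$ the task has *type $j$*. Its samples are $(x,\sigma_j(x))$ with $x$ uniform on $[B]$, and the loss is zero-one.

Thus $R^*=\frac12(1-\frac1n)$.

**Part 1.** Let $f$ be the fraction of observed tasks that are not blank. Let $f_1$ be the fraction that are blank with symbol $1$. Both have variance at most $1/(4N)$. By Chebyshev's inequality, with probability at least $1-1/n$,
$$|f-1/n|\le n^{-2}\qquad\text{and}\qquad|f_1-R^*|\le n^{-2}.$$
Every choice of posteriors has $f_1\le\hat R\le f_1+f$, which proves the first claim.

Take $P=\frac1n\sum_j\delta_{\sigma_j}$. Let $Q_i=P$ on blank tasks and $Q_i=\delta_{\sigma_j}$ on tasks of type $j$. Then $r_i\le n$, and
$$\hat R=f_1,\qquad D\le B\log2,\qquad K\le f\log n\le\frac{2\log n}n,\qquad\chi\le1+fn\le3 .$$
In (2), choose $\beta=\sqrt n$, $\lambda=n^{-3/2}$, and the power of two $s\in[n^{3/2},2n^{3/2})$. The average over $i$ is at most $2\chi/s$, and $D'/N=O(n^{-3})$. Every term after $\hat R$ is therefore $O(n^{-3/2}\log n)=O(N^{-3/10}\log N)$.

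**Part 2.** For an algorithm $u$, let $\alpha(u,\sigma_j)$ be its expected test accuracy on a task of type $j$. Fix $u$, and draw $\sigma$ uniformly from $\mathcal W^n$.

Condition on the $M$ training samples of such a task and on the hypothesis that $u$ outputs. At least $B-M=3B/4$ coordinates of $\sigma_j$ remain independent fair bits. Let $X$ be the number of coordinates on which the output agrees with $\sigma_j$. Since $(1+e)/2\le e^{5/8}$,
$$\mathbb E\,e^X\le\exp\Big(\frac B4+\frac58\cdot\frac{3B}4\Big)\le e^{3B/4}.$$
We have $B\alpha(u,\sigma_j)=\mathbb E[X\mid\sigma_j]$. Jensen's inequality and the independence of the $\sigma_j$ then give
$$\mathbb E_\sigma\exp\Big(B\sum_j\alpha(u,\sigma_j)\Big)\le e^{3nB/4}.$$

Average over $u\sim\mathcal P$, and choose a $\sigma$ for which $\mathbb E_{u\sim\mathcal P}\exp(B\sum_j\alpha(u,\sigma_j))\le e^{3nB/4}$. By (9), every $\mathcal Q$ satisfies
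$$\mathbb E_{u\sim\mathcal Q}\,\frac1n\sum_j\alpha(u,\sigma_j)\le\frac34+\frac H{nB}.$$
It follows that
$$R(\mathcal Q)-R^*\ge\frac1n\Big(\frac14-\frac H{4n^3}\Big).$$
If $H\le n^3/2$, the right-hand side is at least $1/(8n)$. Otherwise, $\sqrt{H/N}>1/(\sqrt2\,n)$. Since $n=N^{1/5}$, the claim follows. ∎

## Appendix F: General Lemmas

We use the Donsker–Varadhan inequality
$$\mathbb E_\pi\Psi\le\mathrm{KL}(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^\Psi.\tag{9}$$
The first two lemmas are standard consequences of it (see Catoni, 2007).

**Lemma F.1.** *Let $\Psi(x)$ be a measurable function of $x$ and the data, with $\mathbb E\,e^{\Psi(x)}\le1$ for every $x$. Let $\pi_0$ be data-free. With probability at least $1-\delta$, every $\pi$ under which $\Psi$ is integrable satisfies*
$$\mathbb E_\pi\Psi\le\mathrm{KL}(\pi\|\pi_0)+\log(1/\delta).$$

*Proof.* Apply Markov's inequality to $\mathbb E_{\pi_0}e^\Psi$, and then use (9). ∎

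**Lemma F.2.** *Let $h(x,S)\in[0,1]$, and let $S,S_1,\dots,S_N$ be i.i.d. Fix $\lambda,\epsilon>0$ and a data-free $\pi_0$. Put*
$$p=\mathbb E_\pi\mathbb E_Sh(x,S),\qquad\hat p=\frac1N\sum_i\mathbb E_\pi h(x,S_i),\qquad c=\frac{\mathrm{KL}(\pi\|\pi_0)+\log\frac1\delta}N.$$
*Each of the following holds for all $\pi$ with probability at least $1-\delta$:*
$$\text{(a)}\ \ p\le\hat p+\frac\lambda8+\frac c\lambda,\qquad\qquad\text{(b)}\ \ p\ge(1-\epsilon)\hat p-\frac c{2\epsilon}.$$

*Proof.* Part (a) follows from Hoeffding's lemma and Lemma F.1.

For (b), convexity gives $\mathbb E_Se^{th}\le\exp((e^t-1)\mathbb E_Sh)$. Lemma F.1 then yields $t\hat p-(e^t-1)p\le c$. Take $t=2\epsilon$, and use $t/(e^t-1)\ge1-t/2$ and $e^t-1\ge t$. ∎

**Lemma F.3 (Poisson functional representation; Li and El Gamal, 2018; Li and Anantharam, 2021).** *Let $((\theta_j,w_j))_{j\ge1}\sim\Pi_P$. Let $\mathrm{KL}(Q\|P)<\infty$ and $r=dQ/dP$. Define $J=\arg\min_j\theta_j/r(w_j)$ and $\gamma(w)=\mathbb E_{W'\sim P}(r(w)-r(W'))_+$. Then*
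$$w_J\sim Q,\qquad\mathbb E\log\frac{\theta_J}{\theta_1}=\mathrm{KL}(Q\|P),\qquad\mathbb E[J-1\mid w_J]=\gamma(w_J).$$

*Proof.* By the mapping theorem, the points $(\theta_j/r(w_j),w_j)$ with $r(w_j)>0$ form a Poisson process of intensity $dt\otimes Q$. Hence $\xi=\theta_J/r(w_J)$ is standard exponential and independent of $w_J\sim Q$. Since $\theta_1$ is also standard exponential,
$$\mathbb E\log(\theta_J/\theta_1)=\mathbb E\log r(w_J)=\mathrm{KL}(Q\|P).$$

Given $(\xi,w_J)$, the other points of the original list form a Poisson process of intensity $dt\otimes P$ on $\{(t,w):t>\xi r(w)\}$. The number $J-1$ counts those with $t<\xi r(w_J)$. Its conditional mean is therefore $\xi\gamma(w_J)$. Averaging over $\xi$ finishes the proof. ∎

**Lemma F.4.** *Let $r$ and $\gamma$ be as in Lemma F.3, and let $k=\mathrm{KL}(Q\|P)$.*

*(a) For $\tau>1$,*
$$\mathbb E_P(r-\tau)_+\le\frac k{\log\tau},\qquad\mathbb E_P\min\{r,\tau\}^2\le e+\tau k.$$

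*(b) For $\tau>e$ and $s>0$,*
$$\mathbb E_Q\min\Big\{1,\frac{2\gamma}s\Big\}\le\frac k{\log\tau-1}+\frac{2e}s\big(\tau k+\sqrt{2k}\big).$$

*Proof.* (a) The function $\varphi$ is convex and nonnegative, with $\varphi'(\tau)=\log\tau$. Hence $(r-\tau)_+\log\tau\le\varphi(r)$, which gives the first claim. The second follows from
$$\min\{r,\tau\}^2\le er+\tau(r-e)_+\le er+\tau\varphi(r).$$

(b) We split the expectation according to the size of $r$.

- On $\{r>\tau\}$, we have $\varphi(r)\ge r(\log\tau-1)$. Thus $Q(r>\tau)\le k/(\log\tau-1)$.
- On $\{e<r\le\tau\}$, we have $\gamma\le\tau$. Also $r\le e\varphi(r)$, because $\varphi(r)/r$ increases on $[1,\infty)$ and $\varphi(e)=1$. This set contributes at most $e\tau k$ to $\mathbb E_Q\gamma$.
- The set $\{r\le e\}$ contributes at most $e\,\mathbb E_P\gamma\le e\,\mathbb E_P|r-1|\le e\sqrt{2k}$ to $\mathbb E_Q\gamma$, by Pinsker's inequality.

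Bound the minimum by $1$ on the first set and by $2\gamma/s$ on the other two. ∎
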